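# Multi-Pass PCA: The Optimal Convergence Rate and Data Order under Limited Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A PCA algorithm that cannot store its data can still read them again. We determine how much each further pass is worth in the Gaussian spiked model with $N$ samples, dimension $d$ and spike strength $\theta$. Let $r=d/(N\theta^2)<1$. Over all algorithms with subquadratic memory, the best factor per pass for the squared distance to batch PCA is the root $\rho$ of $\rho\log(1/\rho)=r(1-\rho)$. This is strictly smaller than the factor $r$ of the Lanczos method. A variance-reduced algorithm that keeps $O(d)$ numbers of history comes arbitrarily close to $\rho$, and the lower bound holds for polynomially many passes. For a fixed number of passes we also give the optimal error under every order of data access, in terms of the subsequences of that order. Scanning repeatedly in one fixed order is optimal. Random reshuffling and sampling with replacement are strictly slower for every algorithm, and choosing the next sample adaptively gains nothing.

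## 1 Introduction

Streaming PCA algorithms estimate the leading eigenvectors of a covariance matrix while storing only a few vectors. Yang, Hsieh and Wang [1] proposed History PCA on the premise that a small summary of past blocks should speed up such algorithms. They then ran it for several passes. They asked whether later passes keep improving the solution and whether such a method should replace batch solvers. They left variance reduction after the first pass as future work.

Behind these questions lies one that does not depend on the algorithm. If memory may hold any summary of the past, how fast can one approach the batch solution, and in what order should the data be read? We answer it exactly in the spiked model used in the simulations of [1].

First, the number of passes needed to reach a very small error $\varepsilon$ is $(1+o(1))\log(1/\varepsilon)/\log(1/\rho)$. The upper bound is an explicit algorithm from a random start. The lower bound restricts only the number of bits of memory. Near the detection threshold $r=1$, the optimum is half the number of passes of Lanczos.

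Second, an algorithm that reads the samples in the order $\sigma$ has error at least an explicit function of $\sigma$, even if it chose $\sigma$ from the data. The bound is attained for every order fixed in advance, by an algorithm that is told the population covariance. The function is minimized by the cyclic order, so random access does not improve the convergence rate.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 gives the algorithm and the theorems, and Section 5 compares data orders. The main proofs are in the appendix.

## 2 Related Work

### 2.1 Non-streaming PCA Algorithms

VR-PCA [2], shift-and-invert methods [3] and accelerated stochastic power iteration [4] converge linearly by combining full passes with randomly drawn samples. Their guarantees are upper bounds, up to constant or logarithmic factors in the exponent. The lower bounds of [5, 6, 7] apply to algorithms that see the whole matrix through matrix-vector products. They do not cover an algorithm that updates during a pass or stores nonlinear functions of the samples. Pedregosa and Scieur [8] found the optimal full-gradient methods for quadratics with Marchenko–Pastur spectrum.

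### 2.2 Streaming PCA Algorithms

Most streaming results concern one pass and the population eigenvectors [9, 10, 11]. Memory lower bounds are known for one pass in adversarial or random order [12, 13] and for multi-pass detection of planted structure [14]. They do not give a rate of convergence per pass.

The closest work on data order is by De Sa, Ahle, Bulatov and Ré [15]. Using free probability, they show that shuffling once beats i.i.d. sampling for SGD on Gaussian linear problems. Data-dependent orders can also speed up SGD [16]. These results compare orders for one update rule, whereas we optimize over all rules.

Our algorithm combines incremental aggregated gradients [17], the Onsager correction of sequential message passing [18] and the Jacobi–Davidson correction equation [19]. Our lower bounds draw on pointer chasing [20] and on the density restoration used in lifting theorems [21]. That cyclic words have the most subsequences is classical [22].

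## 3 Problem Setting and Background

Fix $k\ge1$, $\gamma>0$ and $\theta>\sqrt\gamma$, and let $d\to\infty$ with $d/N\to\gamma$. The rows $x_1,\dots,x_N$ of $X$ are i.i.d. $N(0,\Sigma)$, where $\Sigma=I+\theta\sum_{j\le k}v_jv_j^\top$ and the $v_j$ are an orthonormal basis of a subspace $V_0$. Batch PCA returns the top-$k$ eigenspace $\hat V$ of $S=X^\top X/N$. As in [1] we use the largest principal angle:
$$\mathrm{err}(Q)=\sin^2\angle_{\max}(\mathrm{span}\,Q,\hat V).$$
Put
$$r=\frac{\gamma}{\theta^2},\qquad \beta=\frac\gamma\theta,\qquad \lambda=(1+\theta)(1+\beta),\qquad c_*=\frac{1+\theta}{1+\theta r},$$
and define $\rho\in(0,1)$ by
$$r\int_0^1\rho^{-u}\,du=1.\tag{1}$$
"Whp" means with probability tending to one. Random $o(1)$ terms tend to zero in probability.

An *algorithm with $s$ bits* keeps a state in $\{0,1\}^s$. At each step it chooses an index $i$ from its state, reads $x_i$ and updates the state by an arbitrary measurable rule. Its output is a function of the final state. Randomness and computation are free. It makes *$p$ passes* if it makes at most $pN$ reads. It is *sequential* if it reads $1,\dots,N$ repeatedly. All lower bounds allow the algorithm to know $\Sigma$.

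An *order* is a finite sequence $\sigma$ of indices. Let $q_n(\sigma)$ be the probability that a uniform word in $[N]^n$ is not a subsequence of $\sigma$, and define
$$\psi(\sigma)=(1-r)\sum_{n\ge1}r^nq_n(\sigma).$$
Let $\sigma^{(i)}$ be the part of $\sigma$ before the last occurrence of $i$, and set $\psi(\sigma^{(i)})=1$ if $i$ does not occur. Conditioning on the last letter of the word gives
$$\psi(\sigma)=\frac rN\sum_{i=1}^N\psi(\sigma^{(i)}),\qquad 0\le\psi(\sigma)-\psi(\sigma\sigma')\le\frac{|\sigma'|}N.\tag{2}$$
The second bound holds because a new subsequence must end with a letter of $\sigma'$.

## 4 Proposed Algorithms

### 4.1 Main algorithm

Split the stream into $L$ consecutive blocks $X_1,\dots,X_L$ whose sizes differ by at most one. Let $A_i=X_i^\top X_i/N$, with indices taken modulo $L$. A product $A_iu$ is accumulated sample by sample, so no block is stored. In the algorithms $\gamma$ stands for $d/N$. They use neither $\theta$ nor $V_0$ as input.

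**Algorithm 1 (rank $k$).** From a Gaussian start, run $C\log d$ passes of the block power method to obtain an orthonormal $Q\in\mathbb R^{d\times k}$. Then repeat the following epoch.

1. In one pass compute $SQ$. Rotate $Q$ so that $Q^\top SQ=\mathrm{diag}(\mu_1,\dots,\mu_k)$. Let $P=I-QQ^\top$ and $(b_1,\dots,b_k)=PSQ$.
2. Solve the $k$ systems $(\mu_j-PSP)z_j=b_j$ approximately and in parallel by Algorithm 2.
3. Replace $Q$ by an orthonormal basis of $Q+(z_1,\dots,z_k)$.

### 4.2 Solving each subproblem approximately

The inner solver keeps two vectors of history per block and replaces them when the block returns.

**Algorithm 2 (input $\mu,b$).** Let $\vartheta>\sqrt\gamma$ solve $(1+\vartheta)(1+\gamma/\vartheta)=\mu$, and let $\beta'=\gamma/\vartheta$. Set $u_t=h_t=0$ for $t\le0$. For $t=1,\dots,mL$ compute
$$\vartheta u_t=\frac b{1+\beta'}+\sum_{j=1}^L\Big(h_{t-j}-\frac{u_{t-j}}L\Big),\qquad h_t=PA_tPu_t-\beta'h_{t-L}.\tag{3}$$
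With one more pass, return the combination $z=\sum_{j=1}^mc_ju_{jL}$ that minimizes $\|b-(\mu-PSP)z\|^2+\|b\|^2\|c\|^2/d$.

The term $\beta'h_{t-L}$ cancels the correlation between $u_t$ and block $t$ that was created one pass earlier. An epoch takes $m+2$ passes and stores $O((L+m)kd)$ numbers.

### 4.3 Theoretical Analysis

**Theorem 1 (optimal rate).** Fix $0<\rho_-<\rho<\rho_+<1$.

(a) There are constants $L,m,C$ such that whp Algorithm 1 reaches error $\varepsilon$ within
$$\frac{\log(1/\varepsilon)}{\log(1/\rho_+)}+O(\log d)$$
passes, for every $\varepsilon\in(0,1)$. It needs $O(d\log(d/\varepsilon))$ bits.

(b) If $p^3s=o(d^2)$, every sequential algorithm with $p$ passes and $s$ bits has $\mathrm{err}\ge\rho_-^{\,p+1}$ whp.

Hence, if $\log(1/\varepsilon)\gg\log d$ and $d\log(1/\varepsilon)\ll s\ll d^2/\log^3(1/\varepsilon)$, the least number of sequential passes that reaches error $\varepsilon$ is
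$$(1+o(1))\frac{\log(1/\varepsilon)}{\log(1/\rho)}.$$

Part (b) rests on two lemmas. Write $X=G\Sigma^{1/2}$ with $G$ standard Gaussian, $W=G^\top G/N$ and $W_i=G_i^\top G_i/N$. A *query* $x$ to block $i$ returns $(G_ix,W_ix)$. Suppose the queries to block $i$ span $U_i$, and put $E_i=G_iU_i$. The answers determine $G_iP_{U_i}$ and $P_{E_i}G_i$, where $P_U$ denotes orthogonal projection. Under the *reference law* these parts are fixed, and the remaining maps $U_i^\perp\to E_i^\perp$ are independent standard Gaussian matrices. This is the law of $G$ conditioned on the answers alone.

**Lemma 1.** For $r'<r$ and fixed $L$ there are $\kappa,c,C>0$ with the following property. Let $V$ contain every $U_i+W_iU_i$, with $\dim V\le\kappa d$. For large $d$, with reference probability at least $1-e^{-cd}$, all $w\in\mathbb R^d$ and all $\mu$ with $|\mu-\lambda|\le\kappa$ satisfy
$$\mathrm{dist}(w,V)^2\ge\frac{r'}L\sum_{i=1}^L\mathrm{dist}(w,U_i)^2-C\,\mathrm{dist}((\mu-W)w,V)^2.\tag{4}$$

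For an eigenvector, (4) says that the present error is at least about $r$ times the average error at the blocks' last visits. This is the source of (1). The inequality is scale invariant, so it remains useful at exponentially small errors.

The second lemma transfers (4) to arbitrary algorithms. Consider a deterministic protocol in which player $i$ holds $G_i$, and the players publish $T$ messages of $s$ bits in a fixed order. A *test* is a deterministic procedure that makes at most $q$ adaptive queries to each block. Its *record* is its list of queries and answers.

**Lemma 2.** Fix a test and $a>0$. The protocol can be extended so that each speaker also publishes auxiliary randomness and some queries to its own block, with their answers. The expected total number of queries is at most $qTs/a$, and the following holds after each turn. Let $\mathcal E$ be an event determined by what has been published and by the record of the test on $G$. If $\mathcal E$ always has reference probability at most $e^{-cd}$, then $\Pr(\mathcal E)\le(La+1)/(cd)$.

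The next theorem removes the restriction to sequential access.

**Theorem 2 (every order).** Fix $p$.

(a) Let an algorithm make $p$ passes with $s=o(d^2)$ bits, and let $\sigma$ be the possibly data-dependent order in which it reads. Then
$$\mathrm{err}\ge c_*\psi(\sigma)-o(1).$$

(b) For every $\eta>0$ and every order $\sigma$ of length at most $pN$ fixed in advance, some algorithm that knows $\Sigma$ and $\sigma$ and uses $O(d\log d)$ bits has $\mathrm{err}\le c_*\psi(\sigma)+\eta$ whp.

## 5 Comparison of Data Orders

**Corollary 3.** Among orders of a given length, the cyclic order minimizes $\psi$. For a fixed integer $p$ and $d\log d\ll s\ll d^2$, the optimal expected error of algorithms that know $\Sigma$ is, up to $o(1)$:

- between $c_*\rho^{p+1}$ and $c_*\rho^p$ for the cyclic order, and no smaller with adaptive access;
- $c_*r\rho_{\rm RR}^p$ if the data are reshuffled for each pass, where $\rho_{\rm RR}=1-(1-r)(e^r-1)/r$;
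- $c_*r\rho_{\rm WR}^p$ for sampling with replacement, where $\rho_{\rm WR}=e^{r-1}$.

Random orders are revealed in advance here. Moreover $r^2<\rho<\rho_{\rm RR}<r<\rho_{\rm WR}$.

*Proof.* Let $\psi_t$ be the value of the cyclic order of length $t$, with $\psi_t=1$ for $t<0$. By (2) it is nonincreasing and $\psi_t=\frac rN\sum_{j=1}^N\psi_{t-j}$. In any order of length $t$, the $j$-th most recently read index $i$ has $|\sigma^{(i)}|\le t-j$. Induction in (2) gives $\psi(\sigma)\ge\psi_t$. If $\frac rN\sum_{j=1}^Nz^{-j}=1$, induction also gives $z^{t+N}\le\psi_t\le z^t$, and $z^N\to\rho$.

Next, $\psi(\sigma)=\mathbb E\,r^{K+1}$, where $K$ is the number of letters of an infinite uniform word that can be matched greedily in $\sigma$. With replacement, $K$ is asymptotically Poisson with mean $p$. With reshuffling, it is asymptotically a sum of $p$ independent copies of $K_1$, where $\Pr(K_1\ge j)=1/j!$. This gives both formulas.

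Convexity in (1) gives $\rho^{-1/2}<1/r<(1+1/\rho)/2$, so $r^2<\rho<r/(2-r)$. The last number is $\mathbb E\,r^{K'}$ with $\Pr(K'\ge j)=2^{1-j}\ge1/j!$, so it is at most $\mathbb E\,r^{K_1}=\rho_{\rm RR}$. Finally $\mathbb E\,r^{K_1}<r<e^{r-1}$. ∎

By comparison, the best error in the degree-$p$ Krylov space of $S$ started from $V_0$ tends to $c_*r^{p+1}$ (Appendix A). The table evaluates the four factors.

| $r$ | cyclic | reshuffled | Lanczos | with replacement |
|---|---|---|---|---|
| 0.1 | 0.027 | 0.053 | 0.1 | 0.407 |
| 0.5 | 0.285 | 0.351 | 0.5 | 0.607 |
| 0.9 | 0.813 | 0.838 | 0.9 | 0.905 |

As $r\to1$, their logarithms approach the ratio $2:(e-1):1:1$.

## 6 Conclusions

With the right history, later passes improve the solution faster than Lanczos does, and the best possible factor is $\rho$. A constant number of vectors comes arbitrarily close to it, while almost quadratic memory cannot beat it. The results concern the Gaussian spiked model with $N$ proportional to $d$. We do not optimize the additive $O(\log d)$ cost of a random start, and Theorem 2 is proved only for a fixed number of passes.

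## Appendix A. Random Matrix Facts

Fix $\lambda'$ with $(1+\sqrt\gamma)^2<\lambda'<\lambda$. Whp $\|W\|\le\lambda'$. The top $k$ eigenvalues of $S$ tend to $\lambda$, and whp the others are at most $\lambda'$ [23]. We freely use Gaussian concentration and the standard bounds on extreme singular values of Gaussian matrices.

**The limit model.** Split the rows into a fixed number of deterministic groups with limiting proportions $\pi_i$. Take a Hilbert space with orthonormal basis $e_\omega$, indexed by words in the group labels. Let $\Omega$ correspond to the empty word, and let $\ell_ie_\omega=e_{i\omega}$. Then $\ell_i^*\ell_j=\delta_{ij}$ and $\ell_i^*\Omega=0$. Put
$$\mathsf a_i=(\sqrt{\pi_i}+\sqrt\gamma\,\ell_i)(\sqrt{\pi_i}+\sqrt\gamma\,\ell_i)^*.$$
These are free Poisson variables. For every fixed noncommutative polynomial $f$,
$$v_j^\top f(W_1,W_2,\dots)v_l\to\delta_{jl}\langle\Omega,f(\mathsf a)\Omega\rangle,\tag{5}$$
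and $d^{-1}\mathrm{tr}f\to\langle\Omega,f(\mathsf a)\Omega\rangle$. This is asymptotic freeness of Wishart matrices [24] together with orthogonal invariance. If all $\pi_i>0$, then also
$$\|f(W_1,W_2,\dots)\|\le\|f(\mathsf a)\|+o(1).\tag{6}$$
Indeed, norms of polynomials in GOE matrices and strongly convergent deterministic matrices converge to their free limits [25, §4.2]. Each $W_i$ is, up to scaling, a polynomial in one GOE matrix of size $N+d$ and coordinate projections. The limiting norm is $\lim_n\langle\Omega,(f^*f)^n\Omega\rangle^{1/2n}\le\|f(\mathsf a)\|$.

**The target vector.** Let $\ell=\sum_i\sqrt{\pi_i}\ell_i$ and $\xi=\sum_{n\ge0}r^{n/2}\ell^n\Omega$. We have $\sum_i\mathsf a_i=1+\sqrt\gamma(\ell+\ell^*)+\gamma(1-\Omega\Omega^*)$. Comparing coefficients gives $(\lambda-\sum_i\mathsf a_i)\xi=(\theta+\gamma)\Omega$.

Let $R=(\lambda-W)^{-1}$ and $w_j=(\theta+\gamma)Rv_j$. By polynomial approximation of $R$, the vector $w_j$ corresponds to $\xi$ in (5). Hence $P_{V_0}w_j=v_j+o(1)$ and
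$$\|w_j\|^2\to\frac1{1-r},\qquad\frac{\mathrm{tr}\,WR}N\to\beta,\qquad\frac{\mathrm{tr}\,WR^2}N\to\frac r{1-r}.\tag{7}$$
The vectors $\tilde v_j=\Sigma^{-1/2}w_j$ satisfy
$$(S-\lambda)\tilde v_j=(\theta+\gamma)\Sigma^{1/2}(P_{V_0}w_j-v_j)=o(1).$$
So, up to $o(1)$, they form an orthogonal basis of $\hat V$, with
$$\tilde v_j-w_j\in V_0,\qquad\|w_j\|^2/\|\tilde v_j\|^2\to c_*.\tag{8}$$
The Krylov space of degree $p$ corresponds to the span of $\Omega,\dots,\ell^p\Omega$, so its best error tends to $c_*r^{p+1}$. In particular $\mathrm{err}(V_0)\to c_*r<1$.

**Small subspaces.** Let $M$ be an $N\times N$ symmetric matrix with bounded norm and orthogonally invariant law. For a fixed unit vector $y$, concentration on the sphere gives
$$\Pr(|y^\top My-\mathrm{tr}M/N|>t)\le2e^{-ct^2N}.$$
Put $\chi(\delta)=\sqrt{\delta\log(e/\delta)}$. Nets and a union bound give the following.

**(F)** With probability at least $1-e^{-c(\delta)N}$, we have $|y^\top My-\mathrm{tr}M/N|\le C\chi(\delta)$ for all unit $y$ in a given subspace of dimension at most $\delta N$, and for all unit $y$ with at most $\delta N$ nonzero entries.

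## Appendix B. Proof of Theorem 1(a)

Choose $\sqrt\rho<R_0<R_1<R_2<\sqrt{\rho_+}$. By (1) we can fix $L>2/\gamma$ with $\frac rL\sum_{j=1}^LR_0^{-2j/L}\le1$. Constants may depend on $L$ but not on $m$. Assume $\mathrm{err}(Q)\le\varepsilon_0$ for a small constant $\varepsilon_0$, which the power method achieves whp. Then each $\mu_j$ is close to $\lambda$, $\vartheta$ is close to $\theta$, and $\|(\mu_j-PSP)^{-1}\|\le C$.

**Step 1: a norm inequality.** If $\pi_i=1/L$ and $f$ has degree at most $n$, then
$$\|f(\mathsf a)\|\le C(n+1)^{3/2}\|f(\mathsf a)\Omega\|.\tag{9}$$
This is an inequality of Haagerup's type [26]. To prove it, put $c=\sqrt{\gamma L}$ and
$$\mathsf s_i=\sqrt{L/\gamma}\,(\mathsf a_i-1/L)=\ell_i+(1+c\ell_i)\ell_i^*.$$
For $\omega=i_1\cdots i_n$ let $\omega'=i_2\cdots i_n$. Define $F_\emptyset=1$ and
$$F_\omega=\ell_{i_1}F_{\omega'}+(1+c\ell_{i_1})\ell_{i_1}^*\cdots\ell_{i_n}^*.$$
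Then $F_\omega\Omega=e_\omega$, $F_i=\mathsf s_i$, and multiplication gives $\mathsf s_iF_\omega=F_{i\omega}+\delta_{ii_1}(cF_\omega+F_{\omega'})$. Hence $f(\mathsf a)=\sum_{|\omega|\le n}f_\omega F_\omega$ with $\sum f_\omega^2=\|f(\mathsf a)\Omega\|^2$.

The part of this sum with $|\omega|=l$ expands into $2l+1$ sums, each with weight $1$ or $c$, of the form $\sum f_{\alpha,\alpha'}J_\alpha J_{\alpha'}^*$. Here $J_\alpha$ is the product of the $\ell_i$ along $\alpha$, the lengths of $\alpha$ and $\alpha'$ are fixed, and distinct $\omega$ give distinct pairs. The $J_\alpha$ of one length are isometries with orthogonal ranges. So each sum has norm at most $(\sum_{|\omega|=l}f_\omega^2)^{1/2}$. Cauchy–Schwarz over $l$ proves (9).

**Step 2: the recursion in the limit model.** Run (3) with $\vartheta=\theta$, with $\mathsf a_t$ in place of $PA_tP$, and with a forcing term $f_t\Omega$, $f_t\in\mathbb R$, in place of $b/(1+\beta')$. Put $\alpha=L^{-1/2}$ and $T_t=\alpha+\sqrt\gamma\ell_t$. We claim
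$$\theta u_t=f_t\Omega+\alpha\sqrt\gamma\sum_{j=1}^L\ell_{t-j}u_{t-j},\qquad h_t=\alpha T_tu_t.$$
The first identity follows from the second at earlier times. It implies $T_t^*u_t=\alpha(u_t+\beta u_{t-L})$. Therefore $h_t=T_tT_t^*u_t-\beta\alpha T_tu_{t-L}=\alpha T_tu_t$, which completes the induction. By orthogonality,
$$\|u_t\|^2=f_t^2/\theta^2+\frac rL\sum_{j=1}^L\|u_{t-j}\|^2.$$
So the response to a unit forcing at one time in $[1,2L]$ has $\|u_t\|+\|h_t\|\le CR_0^{t/L}$. This response consists of polynomials of degree at most $t$ applied to $\Omega$. By (9) and (6), for each fixed $t$ the same polynomials in the $W_i$ have norm at most $Ct^{3/2}R_0^{t/L}$ whp.

**Step 3: one pass as a matrix.** Let $Y_i=X_iP/\sqrt N$. In (3) we can write $h_t=Y_t^\top y_t$ with $y_t=Y_tu_t-\beta'y_{t-L}$. One pass acts on the last $L$ pairs $(u_t,y_t)$ by an affine map. Call its linear part $M$, and let $M_0$ be the same map with $Y_i^0=G_i/\sqrt N$ in place of $Y_i$. Both have bounded norm. Since $Y_i-Y_i^0$ has rank at most $2k$, the difference $M-M_0$ has bounded rank.

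We claim that whp
$$\|M_0^n\|\le CR_1^n\quad\text{for all }n.\tag{10}$$
Take first $(\vartheta,\beta')=(\theta,\beta)$, and start from any unit state. Since $L>2/\gamma$, each $Y_i^0$ has a bounded right inverse. So $y_{t-L}=Y_t^0g_t$ with $\|g_t\|\le C$ for $1\le t\le L$. Replace $u_t$ by $u_t-\beta g_t$ for these $t$, and replace the initial state by zero. The new sequence obeys the same recursion with bounded forcing supported on $[1,2L]$.

Step 2 and $\|y_t\|\le C\|h_t\|$ now give $\|M_0^n\|\le Cn^{3/2}R_0^n$ whp for each fixed $n$. Choose $n$ for which this is below $R_1^n/2$. By continuity, $\|M_0^n\|\le R_1^n$ for all parameters near $(\theta,\beta)$. Submultiplicativity gives (10).

Also $\|(I-M)^{-1}\|\le C$. Suppose a pass with $b=0$ changes the state by a vector of norm $\epsilon$. By (3), all $u_t$ in the pass equal a common $u$ up to $O(\epsilon)$, and $(1+\beta')y_t=Y_tu+O(\epsilon)$. Substituting back gives $(\mu-PSP)u=O(\epsilon)$, so the state has norm $O(\epsilon)$. The same computation shows that the fixed point $\zeta_*$ of the affine map has $u_t=(\mu-PSP)^{-1}b$ and $\|\zeta_*\|\le C\|b\|$.

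**Step 4: the low-rank part.** We use a perturbation determinant, as in [27]. Write $M=M_0+EF^\top$, where $E$ and $F$ have bounded norm and boundedly many columns. Let
$$D(x)=\det\big(I-xF^\top(I-xM_0)^{-1}E\big)=\sum_jD_jx^j.$$
By (10) and the Woodbury and adjugate formulas, both $D(x)$ and $D(x)(I-xM)^{-1}$ are analytic and bounded by $C$ on $|x|\le1/R_2$. Cauchy's estimates give
$$|D_j|\le CR_2^j,\qquad\Big\|\sum_{j\le m}D_jM^{m-j}\Big\|\le CR_2^m.$$
Since $1/D(1)=\det(I+F^\top(I-M)^{-1}E)$ is bounded, $|\sum_{j\le m}D_j|\ge1/C$ for large $m$. Thus some polynomial $g(x)=\sum_{j\le m}c_jx^j$ has $g(1)=1$, $\|c\|\le C$ and $\|g(M)\|\le CR_2^m$.

The state after $j$ passes is $\zeta_*-M^j\zeta_*$. Combining these states with weights $c_j$ gives $\zeta_*-g(M)\zeta_*$. For large $d$, the minimizer in Algorithm 2 therefore satisfies
$$\|z-(\mu-PSP)^{-1}b\|\le CR_2^m\|b\|.$$

**Step 5: the outer iteration.** Write $\hat V=\mathrm{span}(Q+Z)$ with $Z=PZ$, so that $\|Z\|^2\le2\,\mathrm{err}(Q)$. Let $B=PSQ$ and $\Lambda=\mathrm{diag}(\mu_j)$. Invariance of $\hat V$ under $S$ reads
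$$Z\Lambda-PSPZ=B-ZB^\top Z.$$
So $\|B\|\le C\|Z\|$, and the computed correction is within $C(R_2^m+\|Z\|^2)\|Z\|$ of $Z$. The new error is at most $C(R_2^m+\varepsilon_0)^2\mathrm{err}(Q)$. For large $m$ and then small $\varepsilon_0$, this is at most $\frac12\rho_+^{m+2}\mathrm{err}(Q)$. The events used do not depend on $Q$, so the bound holds in every epoch.

An epoch applies boundedly many maps of bounded norm and then combines the results with coefficients of norm at most $\sqrt d$. Rounding errors are thus amplified only polynomially in $d$. While the error exceeds $\varepsilon$, the factor $\frac12$ absorbs rounding to $O(\log(d/\varepsilon))$ bits. ∎

## Appendix C. Proofs of Lemmas 1 and 2 and Theorem 1(b)

**Proof of Lemma 1.** Put $u=P_V^\perp w$ and $x_i=(P_V-P_{U_i})w$. Let $Z_i$ and $Y_i$ be the restrictions of $P_{E_i}^\perp G_i$ to $V^\perp$ and to $V\cap U_i^\perp$. They are independent standard Gaussian matrices. Stack the $Z_i$ into $Z$ and the vectors $Y_ix_i$ into $y$.

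Since $G_i^\top E_i\subset V$, we have $P_V^\perp Ww=Z^\top(Zu+y)/N$. With $R_\mu=(\mu-Z^\top Z/N)^{-1}$ this gives
$$u=R_\mu Z^\top y/N+R_\mu P_V^\perp(\mu-W)w.$$
The first term has squared norm $y^\top M_\mu y/N$, where $M_\mu=ZR_\mu^2Z^\top/N$.

Fix $\eta>0$. For small $\kappa$, the following hold except with probability $e^{-cd}$.

- $\|Z^\top Z/N\|\le\lambda'$. Hence $\|R_\mu\|\le C$ and $\|M_\mu-M_\lambda\|\le C\kappa$.
- The normalized trace of $M_\lambda$ is within $\eta$ of $r/(1-r)$. This follows from (7), interlacing and Gaussian concentration, because $Z$ has the dimensions of $G$ up to $O(\kappa d)$.
- $y^\top M_\lambda y\ge(\frac r{1-r}-2\eta)\|y\|^2$ for all possible $y$. This is (F), since $y$ lies in a subspace of dimension at most $L\kappa d$ that is independent of $Z$.
- $\|Y_ix\|^2\ge(1-\eta)\frac NL\|x\|^2$ for all $x$ and $i$.

For small $\eta$ and $\kappa$ we obtain
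$$\|u\|^2\ge\frac{r'}{1-r'}\cdot\frac1L\sum_i\|x_i\|^2-C\|P_V^\perp(\mu-W)w\|^2.$$
Multiply by $1-r'$, add $r'\|u\|^2$ and use $\mathrm{dist}(w,U_i)^2=\|x_i\|^2+\|u\|^2$. ∎

**Proof of Lemma 2.** Let $H$ be everything published so far. Each new item will be either a function of $H$ and one block, or independent of $G$ given $H$. So the law of $G$ given $H$ is always a product $\bigotimes_i\mu_i$. Let $\bigotimes_i\nu_i$ be the reference law, and let $\Phi=\sum_i\mathrm{KL}(\mu_i\|\nu_i)\ge0$. Initially $\Phi=0$. A message raises $\mathbb E\Phi$ by its conditional entropy, which is at most $s$.

Fix values $g$ for the blocks other than $i$. Let $\Delta_i(H,g)$ be the KL divergence between the laws of the test's record under $G_i\sim\mu_i$ and under $G_i\sim\nu_i$. Let $\Delta_i(H)$ be its average over $g\sim\bigotimes_{j\ne i}\mu_j$.

In a *rehearsal*, player $i$ publishes a fresh sample $g\sim\bigotimes_{j\ne i}\mu_j$. It runs the test on $g$ and the true $G_i$, and publishes the queries to block $i$ with their answers. By the chain rule for KL divergence, this lowers the conditional expectation of $\Phi$ by exactly $\Delta_i(H)$.

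After each message, let the speaker rehearse until $\Delta_i(H)\le a$. Since $\Phi\ge0$, the expected total number of rehearsals is at most $Ts/a$. This bounds the number of queries.

Now let $H$ be the history after some turn, and let $H'$ be the history after player $i$'s most recent turn. Neither $\mu_i$ nor $\nu_i$ changed in between. Therefore
$$\mathbb E\Delta_i(H)=\mathbb E\Delta_i(H',G_{-i})=\mathbb E\Delta_i(H')\le a.$$
If player $i$ has not spoken, then $\Delta_i=0$.

Under either product law, the conditional law of the test's next answer depends only on the earlier queries and answers of the same block, and on the new query. By the chain rule, the divergence between the laws of the record under $\bigotimes\mu_i$ and $\bigotimes\nu_i$ equals $\sum_i\Delta_i(H)$. Data processing gives
$$cd\,\Pr(\mathcal E\mid H)\le\sum_i\Delta_i(H)+\log2.$$
Take expectations. ∎

**Proof of Theorem 1(b).** Fix $\rho_1\in(\rho_-,\rho)$. By (1) there are $L$, $r'<r$ and $c_0>0$ such that $z=\rho_1^{1/L}$ satisfies
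$$\frac{r'}L\sum_{j=1}^{L-1}z^{-j}\ge1+c_0.$$
Fix the algorithm's random coins. Publishing its state after each block gives a protocol with $T=Lp$ turns.

Let $\zeta=c_1\rho_1^{(p+1)/2}$ with a small constant $c_1$. The test runs $O(\log(1/\zeta))$ steps of the block power method on $S$ from $V_0$. It returns a unit Ritz vector $x$ with Ritz value $\mu$. It needs $q=O(p)$ queries per block. By Appendix A, whp
$$\mathrm{dist}(x,\hat V)\le\zeta,\qquad\|(S-\mu)x\|\le\zeta,\qquad|\mu-\lambda|\le\kappa.$$
The vector $w=\Sigma^{1/2}x$ then satisfies $\|w\|\ge1$, $w-x\in V_0$ and $\mathrm{dist}((\mu-W)w,V_0)\le\zeta$.

Apply Lemma 2 with $a=\sqrt{qs}$. Then $Ta=qTs/a=O(\sqrt{p^3s})=o(d)$. Let $V_t$ be spanned by $V_0$ and all spaces $U_i+W_iU_i$ published by turn $t$. Add the algorithm's output to $V_T$. By Markov's inequality, $\dim V_T\le\kappa d$ whp.

Let $\mathcal E_t$ be the event that $\dim V_t\le\kappa d$ and $|\mu-\lambda|\le\kappa$, but $(w,\mu)$ violates (4) for $V_t$. The two lemmas give
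$$\sum_{t=0}^T\Pr(\mathcal E_t)\le(T+1)(La+1)/(cd)=o(1).$$

Put $e_t=\mathrm{dist}(w,V_t)^2$, and $e_t=1$ for $t<0$. A player who last spoke at turn $t-j$ has $U_i\subset V_{t-j}$, and one who has not spoken has $U_i=0$. So whp, for all $0\le t\le T$,
$$e_t\ge\frac{r'}L\sum_{j=1}^{L-1}e_{t-j}-C\zeta^2.$$
For small $c_1$ we have $C\zeta^2\le c_0z^{T+L}$, and induction gives $e_t\ge z^{t+L}$. Finally,
$$\sqrt{\mathrm{err}}\ge\sqrt{e_T}-\zeta\ge(1-c_1)\rho_1^{(p+1)/2}\ge\rho_-^{(p+1)/2}.\qquad∎$$

## Appendix D. Proof of Theorem 2

### D.1 The lower bound

Let $w=w_1$ as in Appendix A. For a general order the memory couples overlapping sets of rows, so the product structure of Lemma 2 is lost. We use instead that each row is coupled directly to only a small fraction of the others. The induction needs a wider class of procedures.

A *$(p,\delta)$-protocol* is deterministic, has a constant number $T$ of windows and makes at most $pN$ reads. In each window it reads at most $\delta N$ rows of $G$ adaptively, with unlimited memory. It then publishes the indices it read and $o(d^2)$ further bits, and forgets everything unpublished. It outputs a subspace $V$ of dimension $o(d)$. This output may depend on the transcript $\Pi$, on the rows read in the last window, and on $o(d)$ bits of *advice* that are an arbitrary function of $G$.

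Let $b(p,\delta)\in[0,1]$ be the infimum of all $b\ge0$ such that every such protocol, with realized order $\sigma$, satisfies whp
$$\mathrm{dist}(w,V)^2\ge\|w\|^2(\psi(\sigma)-b).$$
We prove that for every integer $1\le n\le1/\delta$,
$$b(p,\delta)\le r\,b(p+1,n\delta)+p/n+(n+2)\delta+C2^n\chi(\delta).\tag{11}$$
Let $\delta\to0$ and then $n\to\infty$. The monotone limit $b(p)=\lim_{\delta\to0}b(p,\delta)$ satisfies $b(p)\le r\,b(p+1)$, so it is zero. An algorithm with fixed coins is a $(p,\delta)$-protocol for every $\delta$, with $V=V_0+\mathrm{span}\,Q$. Part (a) then follows from (8).

**Step 1: pieces.** Let $I_t$ be the set of rows read in window $t$. The *pattern* of row $i$ is $\{t:i\in I_t\}$. Discard the rows in $I_T$ and those whose pattern has more than $n$ elements. For a small constant $\pi$, cut the rows of each remaining pattern into *pieces* of $\lfloor\pi N\rfloor$ rows and discard the remainders. The pieces are determined by $\Pi$. The discarded fraction is at most $\delta+p/n+2^T\pi$.

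Each value of $\Pi$ corresponds to an event $\bigcap_t\{G_{I_t}\in\mathcal R_t\}$, where $\mathcal R_t$ depends only on the transcript up to window $t$. Let $D$ be a piece with pattern $J$, and let $\mathcal F_D$ be generated by $\Pi$ and the rows outside $D$. Given $\mathcal F_D$, the matrix $G_D$ is Gaussian conditioned on the constraints with $t\in J$. This law depends only on

- the set $D$,
- the transcript up to window $\max J$, and
- the rows in $I_J\setminus D$, where $I_J=\bigcup_{t\in J}I_t$.

By the chain rule, its expected KL divergence from the standard Gaussian law is at most the entropy of $\Pi$, which is $o(d^2)$.

**Step 2: a piece is Gaussian outside a small subspace.** Talagrand's inequality [28] says that any law can be coupled to the standard Gaussian law with mean squared distance at most twice their KL divergence. Use it, conditionally on $\mathcal F_D$, to couple $G_D$ to a standard Gaussian $\tilde G$. Choose the coupling as a measurable function of the conditional law. Put
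$$W_D=G_D^\top G_D/N,\qquad\Xi=W_D-\tilde G^\top\tilde G/N,\qquad\Gamma=\mathbb E\big[\Xi^2\,\mathbf 1\{\|G_D\|,\|\tilde G\|\le C\sqrt N\}\mid\mathcal F_D\big].$$
The indicator equals one whp, and $\mathbb E\,\mathrm{tr}\,\Gamma\le C\,\mathbb E\|G_D-\tilde G\|_F^2/N=o(d)$.

Choose $d_1=o(d)$, independent of $\pi$, with $\mathbb E\,\mathrm{tr}\,\Gamma/d_1\to0$. Let $U_D$ be spanned by the top $d_1$ eigenvectors of $\Gamma$. If $J=\emptyset$, take $\tilde G=G_D$ and $U_D=0$. Then $U_D$ depends only on the three items above.

Let $z\perp U_D$ be bounded and $\mathcal F_D$-measurable. Since $z^\top\Gamma z\le\|z\|^2\mathrm{tr}\,\Gamma/d_1$, we have $\|\Xi z\|=o(1)$. Given $\mathcal F_D$, the vector $\tilde G^\top\tilde Gz$ has the law of $\|g\|^2z+\|g\|\|z\|P_z^\perp g'$, for independent standard Gaussian $g\in\mathbb R^{|D|}$ and $g'\in\mathbb R^d$. So $B_D=W_D-\pi I$ satisfies
$$\frac{\|G_Dz\|^2}N=\pi\|z\|^2+o(1),\qquad\|B_Dz\|^2=\gamma\pi\|z\|^2+o(1),\qquad\max_\alpha\|P_{V_\alpha}B_Dz\|=o(1).\tag{12}$$
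The last statement holds for any $\mathcal F_D$-measurable family of $e^{o(d)}$ subspaces $V_\alpha$ of dimension $o(d)$.

**Step 3: a vector orthogonal to the output.** Let
$$w_D=(\theta+\gamma)(\lambda-W+W_D)^{-1}v_1,$$
and set $w_D=0$ if $\|W-W_D\|>\lambda'$. This vector is bounded and $\mathcal F_D$-measurable. Define
$$z_D=P_{U_D}^\perp w_D,\qquad y_D=B_Dz_D,\qquad y=\sum_Dy_D,\qquad\bar e=\sum_D\pi\|z_D\|^2.$$
There are at most $1/\pi$ pieces, so $o(1)$ terms may be summed. For each value of the advice, $V$ is $\mathcal F_D$-measurable. By (12), $\|P_Vy\|=o(1)$.

Work on the event $\|W\|\le\lambda'$. Put $c_D=\|G_Dw\|/\sqrt N$, so that $\sum_Dc_D^2\le C$. The resolvent identity gives
$$w-w_D=RW_Dw_D=(\lambda-W+W_D)^{-1}W_Dw.$$
Hence both $\|w-w_D\|$ and $\|G_Dw_D\|/\sqrt N$ are at most $Cc_D$.

By (F) and (7), $\|G_DRG_D^\top/N-\beta I\|\le C\chi(\pi)$ for all $D$ whp. By (12), $\langle y_D,w_D\rangle=o(1)$, which means $z_D^\top W_Dw_D=\pi\|z_D\|^2+o(1)$. Therefore
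$$\begin{aligned}\langle y_D,w\rangle&=z_D^\top W_DRW_Dw_D-\pi\langle z_D,w-w_D\rangle+o(1)\\&=\beta\pi\|z_D\|^2+O(\chi(\pi)\sqrt\pi\,c_D)+o(1).\end{aligned}$$
Since $\sum_D\sqrt\pi\,c_D\le C$,
$$\langle y,w\rangle=\beta\bar e+O(\chi(\pi))+o(1).\tag{13}$$

**Step 4: the norm of $y$.** By (12), the diagonal terms of $\|y\|^2$ sum to $\gamma\bar e+o(1)$. There are two kinds of cross terms.

*Disjoint patterns.* Let $D\ne D'$ have disjoint patterns. Then $U_D$ and $U_{D'}$ are measurable with respect to both $\mathcal F_D$ and $\mathcal F_{D'}$. Define $w_{D\cup D'}$ by removing both pieces. Write $z_D=z^0+f$ with $z^0=P_{U_D}^\perp w_{D\cup D'}$, and likewise $z_{D'}=z'^0+f'$.

The vector $B_Dz^0$ is $\mathcal F_{D'}$-measurable, and $B_{D'}z'^0$ is $\mathcal F_D$-measurable. Two uses of (12) give
$$\langle y_D,y_{D'}\rangle=\langle B_Df,B_{D'}f'\rangle+o(1).$$
By (F), $\|G_DG_{D'}^\top\|/N\le C\chi(\pi)$. Expanding $B_D$ and $B_{D'}$ and using the first part of (12),
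$$|\langle B_Df,B_{D'}f'\rangle|\le C\pi\chi(\pi)\|f\|\|f'\|+o(1).$$
The resolvent identity gives $\|f\|\le C\|G_{D'}w_D\|/\sqrt N$. So $\|f\|^2$ sums to at most $C$ over $D'$, and to at most $C/\pi$ over all pairs. These cross terms total $O(\chi(\pi))+o(1)$.

*Intersecting patterns.* For a nonempty set $J$ of windows, let $\mathcal D_J$ be the pieces whose pattern contains $J$. They cover a fraction $m_J\le\delta$ of the rows. By (F) for $GG^\top/N$ and by (12),
$$\Big\|\sum_{D\in\mathcal D_J}W_Dz_D\Big\|^2=(\gamma+O(\chi(\delta)))\sum_{D\in\mathcal D_J}\pi\|z_D\|^2+o(1).$$
Also $\|\sum_{\mathcal D_J}\pi z_D\|\le Cm_J$. So the cross terms within $\mathcal D_J$ sum to $O(\chi(\delta)m_J)+o(1)$. By inclusion–exclusion, the sum over all pairs with intersecting patterns is the sum of these quantities with signs $(-1)^{|J|+1}$. Since $\sum_Jm_J\le2^n$, we conclude that
$$\|y\|^2\le\gamma\bar e+C\chi(\pi)+C2^n\chi(\delta)+o(1).\tag{14}$$

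**Step 5: the recursion.** We have
$$\|P_V^\perp w\|^2\ge\frac2\theta\langle y,P_V^\perp w\rangle-\frac{\|y\|^2}{\theta^2},\qquad\frac{2\beta}\theta-\frac\gamma{\theta^2}=r.$$
Replacing $w_D$ by $w$ in $\bar e$ costs at most $C\sum_D\pi c_D\le C\sqrt\pi$. So (13), (14) and $\|P_Vy\|=o(1)$ give, whp,
$$\mathrm{dist}(w,V)^2\ge r\sum_D\pi\,\mathrm{dist}(w,U_D)^2-C\chi(\pi)-C2^n\chi(\delta).\tag{15}$$
This holds for every fixed $\pi$, with $C$ independent of $\pi$ and $T$. It therefore also holds when $\pi\to0$ slowly enough with $d$. A piece can then be named with $o(d)$ bits.

For each nonempty $J\subset[T]$ with $|J|\le n$, form a new protocol. It runs the first $\max J$ windows and then reads $I_J$ in one last window. Its advice is the piece $D$ of pattern $J$ that minimizes $\mathrm{dist}(w,U_D)$, and it outputs $U_D$. If there is no such piece, it outputs $0$. By Steps 1 and 2 this is a $(p+1,n\delta)$-protocol.

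For any row $i$ of pattern $J$, the order of the new protocol extends $\sigma^{(i)}$ by at most $(n+1)\delta N$ reads. Take $b'>b(p+1,n\delta)$. By (2) and a union bound over the finitely many $J$, whp every piece $D$ and every $i\in D$ satisfy
$$\mathrm{dist}(w,U_D)^2\ge\|w\|^2\big(\psi(\sigma^{(i)})-(n+1)\delta-b'\big).$$
For unread pieces this holds because $U_D=0$. Insert this bound in (15), account for the discarded rows and use the recursion in (2). This proves (11). ∎

### D.2 The upper bound

Cut $\sigma$ into $T=O(1/\delta)$ windows of at most $\delta N$ reads, and group the rows by pattern. It suffices to argue along subsequences on which the group proportions $\pi_c$ converge. The algorithm knows $\Sigma$, so it can recover the rows of $G$. During a window it can therefore multiply any stored vector by $W_c$, for every group $c$ read in that window.

Call a word $c_n\cdots c_1$ *available* if all $\pi_{c_j}>0$ and the groups $c_1,\dots,c_n$ are read in strictly increasing windows. There are boundedly many available words. The algorithm computes $W_{c_n}\cdots W_{c_1}v_j$ for all of them and all $j\le k$, with $O(\log d)$ bits per entry.

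The vector $\mathsf a_ce_\omega-\sqrt{\gamma\pi_c}\,e_{c\omega}$ is a combination of $e_\omega$ and $e_{\omega'}$, where $\omega'$ omits the first letter of $\omega$. Subsequences of available words are available. By induction, each available $e_\omega$ is a combination of available monomials applied to $\Omega$. So the algorithm can form vectors $w_j'$ that correspond, through (5), to the projection $\xi'$ of $\xi$ onto the available words.

The coefficient of a word in $\xi$ is $\prod_j\sqrt{r\pi_{c_j}}$. If a uniform word in $[N]^n$ is a subsequence of $\sigma$, its groups are read in strictly increasing windows unless two consecutive letters share a window. That has probability at most $nT\delta^2$. Hence
$$\|\xi-\xi'\|^2\le\sum_{n\ge1}r^n\big(q_n(\sigma)+nT\delta^2\big)+o(1)=\frac{\psi(\sigma)}{1-r}+O(\delta)+o(1).$$
The algorithm outputs the span of the vectors $\Sigma^{-1/2}w_j'$. Vectors with different $j$ are asymptotically orthogonal by (5). By (7) and (8), the error is at most $c_*\psi(\sigma)+O(\delta)+o(1)$. Take $\delta$ small. ∎
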